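# A short covering proof of limitations of shallow networks on finite domains

Claude

*Autonomous unpublished manuscript*

**Abstract** A theorem of Kůrková states that most functions on a large finite domain have large variation with respect to any small dictionary of computational units. A short self-contained proof is given, with the original constants and for all values of the parameters. One expansion of a square shows that the functions of small variation in the unit ball are covered by a few smaller balls, and a comparison of volumes completes the argument. Neither a separation theorem nor an estimate of spherical caps is used. An example shows that the norm assumption in the published statement has to be reversed.

**Keywords** Shallow networks · Variational norms · Finite dictionaries · Coverings by balls · Concentration of measure

## 1 Introduction

The output weights that a shallow network needs to compute a function are bounded from below by the variation of the function with respect to the dictionary of network units. Barron [4] introduced this norm for perceptrons, and Kůrková [6] extended it to general dictionaries. Kůrková and Sanguineti [8] used the Chernoff bound to show that it is large for most binary-valued functions.

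The real-valued case is the main result of Kůrková [7, Theorem 4]. On a domain of size $m$, with a suitably normalized dictionary of size $k$, a uniformly random function of a fixed norm has variation at least $b$ with probability at least $1-2ke^{-m/(2b^2)}$. The proof combines two quoted results: a lower bound on variation derived from the Hahn–Banach theorem [9], and the bound $e^{-m\eta^2/2}$ on the measure of a spherical cap of angle $\arccos\eta$.

The difficulty lies in the cap bound. Its simplest proof known to us is the one presented by Ball [2, Lemma 2.2] and Tkocz [10]. It encloses the cone over the cap in a small ball and compares volumes. To reach all $\eta$, it uses two different balls, one for $\eta\le 1/\sqrt2$ and one for $\eta>1/\sqrt2$, with a separate estimate for each.

Here we cover the functions of small variation directly, by one family of balls. The comparison of volumes is borrowed from [2, 10]. The rule assigning a function to a ball is the one used by Elekes [5] to cover convex hulls. Our contribution is a choice of centers and radius that reduces the theorem, over its whole range, to a single line of algebra.

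Section 2 fixes notation, and Sect. 3 recalls variational norms. The theorem is proved in Sect. 4. Section 5 explains the correction of the norm assumption, and Sect. 6 compares the proof with earlier ones.

## 2 Preliminaries

Let $X\subset\mathbb R^d$ have $m\geq1$ elements. We identify the space $\mathcal F(X)$ of real-valued functions on $X$ with $\mathbb R^m$, setting

$$\langle f,g\rangle:=\sum_{x\in X}f(x)g(x),\qquad \|f\|:=\sqrt{\langle f,f\rangle}.$$

We write $B$ for its closed unit ball and $S_r(X):=\{f\in\mathcal F(X)\mid \|f\|=r\}$. Any ball of radius $\rho$ has volume $\rho^m\operatorname{vol}B$.

The *uniform probability measure* $\mu$ on $S_r(X)$ is the distribution of $rh/\|h\|$, where $h$ is uniformly distributed in $B$.

## 3 Variation and output weights

A *dictionary* is a nonempty finite set $G\subset\mathcal F(X)$, and we put $\pm G:=G\cup -G$. The *$G$-variation* of $f$ is

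$$\|f\|_G:=\inf\{t>0\mid f/t\in\operatorname{conv}(\pm G)\},$$

with $\inf\emptyset=\infty$. The convex hull is closed, so this agrees with the definition in [7].

A shallow network with units $g_i\in G$ and output weights $w_i$ computes $f=\sum_i w_ig_i$. If $w\ne0$, then $f/\|w\|_1\in\operatorname{conv}(\pm G)$. Hence every network computing $f$ satisfies

$$\|w\|_1\ge\|f\|_G. \tag{1}$$

## 4 Probabilistic lower bounds by covering

The following is Theorem 4 of [7], with a slightly sharper bound added. In [7], the assumption on the dictionary is printed as $\|g\|\ge r$. The proof there needs $\|g\|\le r$, and the printed version is false (see Sect. 5).

**Theorem 1** *Let $X\subset\mathbb R^d$ with $\operatorname{card}X=m$, let $r,b>0$, and let $G\subset\mathcal F(X)$ be a dictionary of $k$ functions, each of norm at most $r$. Then*

$$\mu(\{f\in S_r(X)\mid \|f\|_G\ge b\})\ \ge\ 1-2k\,e^{-\frac{m}{2b^2}}.$$

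*For $b\ge1$, the exponential can be replaced by the smaller number $\left(1-\frac1{2b^2}\right)^m$.*

*Proof* Dividing all functions by $r$, we may assume $r=1$. Then $\operatorname{conv}(\pm G)\subseteq B$, so $\|f\|_G\ge1$ on $S_1(X)$, and we may assume $b\ge1$. Put

$$\eta:=1/b,\qquad c:=\eta-\eta^2/2,\qquad \rho:=1-\eta^2/2.$$

Then $0<c\le\rho$, and $1-2c\eta=\rho^2-c^2$, both sides being $1-2\eta^2+\eta^3$.

Let $h\in B$ satisfy $\|h\|_G<b$. Then $h$ is a convex combination of the functions $bg$ with $g\in\pm G$, so one of them satisfies $\langle h,bg\rangle\ge\langle h,h\rangle$. For this $g$,

$$\|h-cg\|^2\ \le\ (1-2c\eta)\|h\|^2+c^2\ =\ (\rho^2-c^2)\|h\|^2+c^2\ \le\ \rho^2. \tag{2}$$

Thus all such $h$ are covered by at most $2k$ balls of radius $\rho$.

Now draw $h$ uniformly from $B$. The function $f=h/\|h\|$ has distribution $\mu$, and $\|h\|_G\le\|f\|_G$. Therefore

$$\Pr(\|f\|_G<b)\ \le\ \Pr(\|h\|_G<b)\ \le\ 2k\rho^m\ \le\ 2k\,e^{-\frac{m}{2b^2}},$$

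where the last step uses $1-t\le e^{-t}$. □

Rescaling removes the restriction on the norms of the units. In particular, the next corollary applies to dictionaries satisfying the assumption printed in [7].

**Corollary 1** *Let $\operatorname{card}X=m$, let $r,b>0$, and let $G=\{g_1,\dots,g_k\}\subset\mathcal F(X)$ consist of nonzero functions. With probability at least $1-2ke^{-m/(2b^2)}$, a uniformly random $f\in S_r(X)$ has the property that every representation $f=\sum_iw_ig_i$ satisfies*

$$\sum_{i=1}^k|w_i|\,\|g_i\|\ \ge\ br.$$

*Proof* Apply Theorem 1 and (1) to the dictionary formed by the functions $rg_i/\|g_i\|$. It has at most $k$ elements, and the output weights become $w_i\|g_i\|/r$. □

The main consequence drawn in [7] follows by substitution in Theorem 1. If $k\le e^{p(\ln m)}$ for a fixed polynomial $p$, then $\|f\|_G\ge m^{1/4}$ with probability at least $1-2e^{p(\ln m)-\sqrt m/2}$, which tends to $1$ as $m\to\infty$.

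## 5 Construction of a dictionary giving small variations

Enlarging the units of a dictionary decreases variation. A lower bound on their norms therefore cannot replace the upper bound in Theorem 1.

**Proposition 1** *Let $\operatorname{card}X=m$ and $r>0$. There is a dictionary $G$ of $m$ functions, each of norm at least $r$, such that $\|f\|_G\le1$ for every $f\in S_r(X)$.*

*Proof* Let $e_x$ be the indicator function of $x\in X$, and put $G:=\{r\sqrt m\,e_x\mid x\in X\}$. By (1) and the Cauchy–Schwarz inequality,

$$\|f\|_G\le\frac1{r\sqrt m}\sum_{x\in X}|f(x)|\le\frac{\|f\|}{r}=1.\qquad\square$$

For this dictionary with $m=100$ and $b=2$, no function in $S_r(X)$ has variation at least $b$, although $1-2ke^{-m/(2b^2)}>0.99$.

The proof in [7] uses the inequality $|\langle f,g\rangle|/\|f\|^2\le|\langle f,g\rangle|/(\|f\|\,\|g\|)$, which requires $\|g\|\le\|f\|=r$. So Theorem 1 is the statement that this proof supports. The application in [7] to signum perceptrons is unaffected by the correction, because there all units have norm exactly $r=\sqrt m$.

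## 6 Discussion

We proved Kůrková's bound from the definitions, using the expansion of a square, the scaling of volume, and the inequality $1-t\le e^{-t}$.

The constants in the proof come from completing a square. If $f$ and $g$ are unit vectors with $\langle f,g\rangle=\eta$, then

$$\|f-cg\|^2=1-\eta^2+(\eta-c)^2.$$

The classical choice $c=\eta$ minimizes this distance and gives the radius $\sqrt{1-\eta^2}$. That ball misses the origin when $\eta>1/\sqrt2$, which corresponds to the range $1<b<\sqrt2$ of the theorem. The classical proof then needs a second ball, of radius $1/(2\eta)$, a second verification of containment, and the inequality $1/(2\eta)\le e^{-\eta^2/2}$ on $[1/\sqrt2,1]$ (see [10]). Moving the center toward the origin by $\eta^2/2$ makes the displayed expression equal to $(1-\eta^2/2)^2$. The ball then always contains the origin, and all three additional steps disappear. We have not seen this choice in the literature.

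Other proofs of the cap bound use more tools. Aubrun and Szarek [1, Proposition 5.1] bound the measure of a cap by $\frac12(1-\eta^2)^{(m-1)/2}$, relying on the theorem that the surface area of convex bodies is monotone under inclusion. Direct integration needs a formula for the area of a cap and an estimate of its normalizing constant (see [3] for the analogous computation in the ball). These methods can give sharper estimates than ours, and we claim no improvement on them in that respect.

Finally, the cap bound quoted in [7] is itself a by-product of (2). Let $\|g\|=1$ and $0<\eta\le1$. Every nonzero $h\in B$ with $\langle h/\|h\|,g\rangle\ge\eta$ satisfies $\langle h,g\rangle\ge\eta\|h\|^2$, and hence satisfies (2). Thus, with no division into cases,

$$\mu(\{f\in S_1(X)\mid\langle f,g\rangle\ge\eta\})\le(1-\eta^2/2)^m\le e^{-m\eta^2/2}.$$

## References

1. Aubrun G, Szarek SJ (2017) Alice and Bob meet Banach. Mathematical Surveys and Monographs, vol 223. American Mathematical Society, Providence
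2. Ball K (1997) An elementary introduction to modern convex geometry. In: Levy S (ed) Flavors of geometry. Cambridge University Press, Cambridge, pp 1–58
3. Bandeira AS, Singer A, Strohmer T (2026) Mathematics of data science. arXiv:2607.11938
4. Barron AR (1992) Neural net approximation. In: Narendra KS (ed) Proceedings of 7th Yale workshop on adaptive and learning systems. Yale University Press, New Haven, pp 69–72
5. Elekes G (1986) A geometric inequality and the complexity of computing volume. Discrete Comput Geom 1:289–292
6. Kůrková V (1997) Dimension-independent rates of approximation by neural networks. In: Warwick K, Kárný M (eds) Computer-intensive methods in control and signal processing. Birkhäuser, Boston, pp 261–270
7. Kůrková V (2018) Limitations of shallow networks representing finite mappings. Neural Comput Appl. https://doi.org/10.1007/s00521-018-3680-1
8. Kůrková V, Sanguineti M (2016) Model complexities of shallow networks representing highly varying functions. Neurocomputing 171:598–604
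9. Kůrková V, Savický P, Hlaváčková K (1998) Representations and rates of approximation of real-valued Boolean functions by neural networks. Neural Netw 11:651–659
10. Tkocz T (2012) An upper bound for spherical caps. Am Math Mon 119:606–607
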